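\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RH}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}

\title{\bfseries Multichannel Robust Strictly Positive Real Synthesis\\ with a Prescribed Margin Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding one stable multichannel filter, of unrestricted order, that makes every member of a polytopic family strictly positive real is a convex problem. We prove that deciding its feasibility is PSPACE-hard when the number of channels is part of the input, even for fourth-order data with bounded integer coefficients. With a promised margin written in binary, it is PSPACE-complete. The same construction gives PSPACE-hardness of robust stabilization for polytopes of multi-input single-output plants, and of multivariable design under three $H^\infty$ constraints. It also gives stabilizable fourth-order polytopes with $k$ inputs and $O(k)$-bit coefficients that require controllers of order at least $2^k/(8k^2)$, for all large $k$.
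\end{abstract}

\section{Introduction}
Convergence proofs for adaptive identification~\cite{DB} and criteria for absolute stability both ask that some transfer function be strictly positive real (SPR). If the plant is known only to lie in a family, the designer has to choose a filter that secures this property for the whole family. Testing a given filter on a polytope is easy: one applies the Routh and Sturm tests at each vertex. The object of robust SPR synthesis is a comparably effective way to decide whether a filter exists, together with a bound on its order.

For a single channel, much is known. Anderson et al.~\cite{Anderson} showed that a polytope of Hurwitz polynomials of one degree has a common rational filter. A numerator of the same degree suffices for segments~\cite{YW}, and a filter of order less than twice the degree suffices for ellipsoids~\cite{BTV}. Xu et al.~\cite{Sixth} constructed an equal-degree numerator for every stable monic interval family of order six. Later work showed that this statement holds exactly through order nine~\cite{High,Sharp}.

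Feedback design leads to the same question for a filter that combines several channels. Rantzer and Megretski~\cite{RM} proved that robust stabilization under real rank-one uncertainty is equivalent to multichannel SPR synthesis, and hence is convex. The Youla parameterization likewise makes design under several $H^\infty$ constraints convex~\cite{BB,Scherer}. These problems are infinite-dimensional. They are solved through increasing finite-dimensional approximations, with dual bounds to monitor progress~\cite{GR}. For one $H^\infty$ constraint there is an exact finite test, and a controller of the plant's order suffices~\cite{DGKF}. In mixed problems the optimum need not be attained at finite order~\cite{Megretski}, but this does not exclude an efficient feasibility test.

The familiar hardness theorems of linear control concern nonconvex problems. Examples are robust stability of interval matrices and static output feedback; see~\cite{BT,Lofberg}. They do not apply to the convex problems above, whose complexity, to our knowledge, has not been determined.

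This paper proves that multichannel SPR synthesis is PSPACE-hard when the number of channels is unbounded. It is PSPACE-complete if the feasible instances come with a margin written in binary. Unless $\mathrm P=\mathrm{PSPACE}$, there is therefore no polynomial-time test for this problem, for multi-input rank-one robust stabilization, or for multivariable design with three $H^\infty$ constraints. The hard instances have exponentially small normalized margins. The proof has three parts. A short list of SPR inequalities forces the real parts of the filter to display the binary digits of a frequency coordinate. Analyticity then carries information between nearby frequencies, so that the filter has to evaluate a quantified Boolean formula. Conversely, a bounded analytic function can be guessed and checked along a rotating radius of the disk in polynomial space.

Several ingredients come from other subjects. The expansion of a parabola in iterated tent maps was used by Yarotsky~\cite{Yarotsky}. Its linear relaxation appears in~\cite{BHH} and is related to the polyhedral approximation of Ben-Tal and Nemirovski~\cite{BN}. Using separated scales on one circle to imitate successive independent variables is an idea from Bourgain's work on the Hilbert transform~\cite{Bourgain}. Short local expansions on a dyadic tiling are familiar from the fast multipole method~\cite{FMM}.

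\section{Problem formulation and phase reduction}\label{sec:problem}
Let $\RH$ be the ring of proper real rational functions without poles in $\Ree s\ge0$, with the supremum norm $\|\cdot\|_\infty$ on that half-plane. A function $h\in\RH$ is SPR if $\Ree h(i\omega)>0$ for $0\le\omega\le\infty$. This agrees with the equal-degree convention of~\cite{Sixth}. Such a function has positive real part on the closed right half-plane and is invertible in $\RH$.

Let $v_1,\dots,v_M\in\RH^{1\times k}$. A \emph{common SPR filter} is a column $F\in\RH^k$ such that every $v_aF$ is SPR. It then serves the entire convex hull of the rows. Its order is the degree of the least common denominator of its entries. Put
\begin{equation}\label{eq:margin}
\mu=\sup\Bigl\{\min_{1\le a\le M}\ \min_{0\le\omega\le\infty}\Ree\bigl(v_a(i\omega)F(i\omega)\bigr):
F\in\RH^k,\ \max_j\|F_j\|_\infty\le1\Bigr\}.
\end{equation}
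Then $\mu\ge0$, and a common SPR filter exists exactly when $\mu>0$.

In complexity statements, polynomials are given by full lists of rational coefficients in binary, and all dimensions are part of the input. Hardness refers to polynomial-time many-one reductions. To \emph{distinguish} two cases means to decide between them under the promise that one of them holds.

\begin{theorem}\label{thm:main}
Given $v_1,\dots,v_M$ and a rational $\varepsilon>0$ in binary, the margin $\mu$ can be computed within $\varepsilon$ in polynomial space. Distinguishing $\mu\ge\varepsilon$ from $\mu=0$ is PSPACE-complete. This remains true if every entry of every row is $p(s)/(s+1)^4$, where $p$ has integer coefficients of modulus at most $12$. In particular, deciding whether such rows have a common SPR filter is PSPACE-hard.
\end{theorem}

A \emph{fourth-order plant with $k$ inputs} is a pair $(D,N)$, representing $N/D$, where $D$ is a monic real quartic and $N$ is a row of $k$ real polynomials of degree at most four. A controller of order $m$ is $Y/X$, where $X$ is a real polynomial of degree $m$ and $Y$ is a column of real polynomials of degree at most $m$. It stabilizes the plant if $DX+NY$ is Hurwitz of degree $m+4$.

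\begin{theorem}\label{thm:control}
The following problems are PSPACE-hard, and the third is PSPACE-complete.
\begin{enumerate}[label=(\roman*)]
\item Given finitely many fourth-order plants with $k$ inputs, decide whether one controller, of any order, stabilizes every pair in their convex hull.
\item Given $b\in\RH^M$ and $A\in\RH^{M\times k}$, say that $q\in\RH^k$ tolerates $\delta\in\mathbb R^M$ if $1+\delta^{\mathsf T}(b+Aq)$ is invertible in $\RH$. Distinguish the case in which one $q$ tolerates all of $[0,\infty)^M$ from the case in which no $q$ tolerates all of $[0,1]^M$.
\item Given matrices $W_i,U_i,V_i$ over $\RH$ and a rational $\varepsilon>0$, put
\[
\gamma(Q)=\max_{i=1,2,3}\|W_i+U_iQV_i\|_\infty
\]
for unstructured matrices $Q$ over $\RH$. Distinguish the case in which $\gamma(Q)\le1$ for some $Q$ with entries of norm at most one from the case in which $\gamma(Q)>1+\varepsilon$ for every $Q$.
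\end{enumerate}
\end{theorem}
Problem (ii) is the rank-one loop of~\cite{RM}, written in the Youla parameter, with independent interval gains. The next statement needs no complexity assumption.

\begin{theorem}\label{thm:order}
For every sufficiently large $k$, there are $7k+4$ fourth-order plants with $k$ inputs and $O(k)$-bit rational coefficients whose convex hull is stabilized by one controller, but by none of order less than $2^k/(8k^2)$. The associated $7k+4$ rows, with $k+1$ channels, have a common SPR filter, and the same lower bound holds for its order.
\end{theorem}

All the lower bounds come from one construction. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Let $L$ be an integer exceeding a suitable absolute constant, and put
\begin{equation}\label{eq:param}
\alpha=4^{-L},\qquad \tau=2^{-5L},\qquad
\lambda(s)=\frac{s+\tau}{1+\tau s},\qquad
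\Delta(s)=(s+1)^2(s+\tau)(1+\tau s).
\end{equation}
On the imaginary axis, $\Ree\lambda^{\pm1}\ge\tau$ and $|\lambda^{\pm1}|\le1/\tau$.

A \emph{form} is an expression $h=b+Aq$ with coefficients in $\RH$, where $q$ is a column of unknown channels. A finite list of forms is \emph{anchored} if it contains
\begin{equation}\label{eq:anchor}
1,\qquad \lambda,\qquad \lambda^{-1},\qquad
R_j\pm\frac{q_j}{s+1},\qquad R_j\pm\frac{sq_j}{s+1}
\end{equation}
for every channel $q_j$, with constants $R_j\ge1$. A \emph{solution} is a column $q$ over $\RH$ such that $\Ree h\ge\tau$ on the imaginary axis for every form $h$. A \emph{weak solution} is a column $q$ over $\RH$ such that, for each $s$ with $\Ree s\ge0$, some complex number $\zeta=\zeta(s)$ satisfies
\begin{equation}\label{eq:weak}
|\zeta|=1,\qquad \Ree\bigl(\zeta h(s)\bigr)\ge-\tau\quad\text{for every form }h.
\end{equation}
No regularity of $\zeta$ is assumed. The forms~\eqref{eq:anchor} remove this free phase on a fixed band.

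\begin{lemma}\label{lem:phase}
Let $\Omega=\{s:0\le\Ree s\le1,\ 1/2\le\Imm s\le1\}$. A weak solution of an anchored list satisfies $|q_j|\le CR_j$ on $\Omega$. Moreover, every form satisfies
\[
\Ree h(i\omega)\ge-C\tau\bigl(1+|h(i\omega)|\bigr)\qquad(1/2\le\omega\le1).
\]
\end{lemma}
\begin{proof}
For $s\in\Omega$, put $u=\zeta q_j(s)/(s+1)$. Both $|\Ree u|$ and $|\Ree(su)|$ are at most $R_j+\tau$. Since $\Imm s\,\Imm u=\Ree s\,\Ree u-\Ree(su)$, the first assertion follows.

For $1/2\le\omega\le1$ we have $\lambda(i\omega)^{\pm1}=(i\omega)^{\pm1}+O(\tau)$. These two forms give $|\Imm\zeta|\le C\tau$, and the form $1$ gives $\Ree\zeta\ge-\tau$. Hence $|\zeta-1|\le C\tau$, and~\eqref{eq:weak} gives the second assertion.
\end{proof}

Call an anchored list $h_a=b_a+A_aq$ \emph{admissible} if all its denominators divide $\Delta$ and $b_a(\infty)>0$ for every $a$. Its associated rows and fourth-order plants are
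\begin{equation}\label{eq:rows}
v_a=\frac{\Delta}{(s+1)^4}\,(b_a,A_a),\qquad
(D_a,N_a)=\frac{\Delta}{\tau b_a(\infty)}\,(b_a,A_a).
\end{equation}

\begin{lemma}\label{lem:transfer}
If an admissible list has a solution, its rows have a common SPR filter and the convex hull of its plants is stabilized by one controller. Conversely, such a filter or controller of order $m$ gives a weak solution whose entries have degree at most $m$.
\end{lemma}
\begin{proof}
For a solution $q$, the filter
\begin{equation}\label{eq:filter}
F=\frac{(s+1)^4}{\Delta}\begin{pmatrix}1\\q\end{pmatrix}
\end{equation}
satisfies $v_aF=h_a$. Write $q=Y/X$ with $X$ Hurwitz. For a plant in the convex hull, $(DX+NY)/(\Delta X)$ is a nontrivial nonnegative combination of the $h_a$. It is SPR, so $DX+NY$ is Hurwitz of full degree.

Conversely, let $F$ be a common SPR filter, with first entry $F_0$. The form $1$ shows that $G=\Delta F_0/(s+1)^4$ is SPR. Hence $q_j=F_j/F_0$ belongs to $\RH$ and has degree at most $m$. Every $Gh_a$ is SPR, so~\eqref{eq:weak} holds with $\zeta=G/|G|$.

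If $Y/X$ stabilizes the convex hull, the form $1$ shows that $X$ is Hurwitz. Put $q=Y/X$. For $\Ree s\ge0$, the convex hull of the numbers $h_a(s)/b_a(\infty)$ omits zero. A separating line supplies $\zeta$.
\end{proof}

\section{Frequency geometry and a quadratic bound}\label{sec:geometry}
We use the frequency coordinate $y=1/(1+\omega^2)\in[0,1]$, for which
\begin{equation}\label{eq:y}
\Ree\frac1{1+i\omega}=y,\qquad
\Ree\frac{i\omega}{2(1+i\omega)^2}=\phi(y):=y(1-y).
\end{equation}
The \emph{band} is the set $1/2\le y\le3/4$, that is, $1/\sqrt3\le\omega\le1$. On the band, distances in $y$ and in $\omega$ are comparable. Let
\[
T(u)=1-|1-2u|,\qquad S_0(u)=u/2,\qquad S_1(u)=1-u/2.
\]
Thus $T(S_d(u))=u$ on $[0,1]$. We write $T^j$ for the $j$th iterate of $T$.

Take channels $q_1,\dots,q_L$, let $q_0$ denote the fixed function $1/(s+1)$, and put
\[
E_j^0=q_{j-1}-\tfrac12q_j,\qquad E_j^1=1-q_{j-1}-\tfrac12q_j.
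\]
The list $\HH_L$ consists of~\eqref{eq:anchor}, with $R_j=2^L$, and the forms
\begin{equation}\label{eq:tent}
q_j+\alpha,\quad E_j^0+\alpha,\quad E_j^1+\alpha\quad(1\le j\le L),\qquad
\sum_{j=1}^L4^{-j}q_j-\frac{s}{2(s+1)^2}+\alpha.
\end{equation}
It is admissible and has $7L+4$ members.

Let $\mathcal A$ be the space of functions analytic in $\Ree s>0$, continuous on the closed half-plane including infinity, and real on the positive axis. Real polynomials in $z=(1-s)/(1+s)$ belong to $\RH$ and are uniformly dense in $\mathcal A$.

\begin{lemma}\label{lem:tent}
\begin{enumerate}[label=(\alph*)]
\item There are $q_1,\dots,q_L\in\mathcal A$ with $\Ree q_j(i\omega)=T^j(y)$ and $\|q_j\|_\infty\le2^L-1$. For these functions, every form in~\eqref{eq:tent} has real part at least $3\alpha/4$. In particular, $\HH_L$ has a solution.
\item Every weak solution of $\HH_L$ satisfies, on the band,
\begin{equation}\label{eq:forced}
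|\Ree q_j(i\omega)-T^j(y)|\le Cj\,2^{j-L}\qquad(1\le j\le L).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For real numbers $g_0=y,g_1,\dots,g_L$, put $r_j=T(g_{j-1})-g_j$. We have $4\phi(u)=1-(1-T(u))^2$ and $u+\phi(u)=1-(1-u)^2$. Therefore
\[
4\phi(g_{j-1})-g_j-\phi(g_j)=r_j^2+2r_j|1-2g_{j-1}|.
\]
Multiplying by $4^{-j}$ and summing gives
\begin{equation}\label{eq:identity}
\phi(y)-\sum_{j=1}^L4^{-j}g_j-\alpha\phi(g_L)
=\sum_{j=1}^L4^{-j}\bigl(r_j^2+2r_j|1-2g_{j-1}|\bigr).
\end{equation}

(a) On the circle $z=e^{i\theta}$ we have $y=(1+\cos\theta)/2$. Write $T^j(y)=\sum_{m\ge0}c_m\cos m\theta$. Its derivative is $\pm2^{j-1}\sin\theta$ almost everywhere, so $\sum m^2c_m^2=4^{j-1}$. The Cauchy--Schwarz inequality gives
\[
\sum_{m\ge0}|c_m|\le1+2^{j-1}\pi/\sqrt6\le2^L-1.
\]
Take $q_j=\sum c_mz^m$. The real parts of $q_j,E_j^0,E_j^1$ are nonnegative. Identity~\eqref{eq:identity}, with all $r_j=0$ and $\phi(g_L)\le1/4$, treats the last form. A sufficiently close approximation in $\RH$ is a solution, because $\tau<3\alpha/4$ and the forms $1,\lambda^{\pm1}$ do not involve $q$.

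(b) By Lemma~\ref{lem:phase}, the forms~\eqref{eq:tent} have modulus at most $C2^L$ on the band, and hence real part at least $-\alpha$. Put $g_j=\Ree q_j(i\omega)$. Then $r_j\ge-4\alpha$ and $-2\alpha\le g_j\le1+4\alpha$, and the left side of~\eqref{eq:identity} is at most $C\alpha$. It follows that $\sum4^{-j}r_j^2\le C\alpha$, so $|r_j|\le C2^{j-L}$. Since $T$ is $2$-Lipschitz,
\[
|g_j-T^j(y)|\le\sum_{l=1}^j2^{j-l}|r_l|\le Cj\,2^{j-L}.\qedhere
\]
\end{proof}

For the functions in part (a), the real part of $E_j^d$ is $e_j^d(y)=|T^{j-1}(y)-S_d(T^j(y))|$. Explicitly,
\begin{equation}\label{eq:e}
e_j^0=(2T^{j-1}-1)_+,\qquad e_j^1=(1-2T^{j-1})_+,\qquad e_j^0+e_j^1=1-T^j.
\end{equation}
These functions are nonnegative and $2^j$-Lipschitz.

We next assign a frequency interval to each $x\in\{0,1\}^n$. Assume that $n$ exceeds a suitable absolute constant, and set
\begin{equation}\label{eq:scales}
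\ell=5n,\qquad j_i=2\ell i,\qquad w_i=j_i-\ell,\qquad \rho_i=2^{1-w_i},\qquad J=j_n+3,\qquad L=5J.
\end{equation}
Let $I=\{1,\dots,J\}\setminus\{j_1,\dots,j_n\}$. The digits of $x$ are $d_{j_i}=x_i$, and $d_j=1$ for $j\in I$. Put
\[
Z_x=S_{d_1}\circ\dots\circ S_{d_J}([0,1]),\qquad \psi=\sum_{j\in I}e_j^1.
\]
The interval $Z_x$ has length $2^{-J}$. A prefix $\xi\in\{0,1\}^{i-1}$ determines the first $w_i-1$ digits. It therefore determines
\[
\Gamma_\xi=S_{d_1}\circ\dots\circ S_{d_{w_i-1}},\qquad y_\xi=\Gamma_\xi(2/3).
\]
The affine map $\Gamma_\xi$ has slope $\pm\rho_i$.

\begin{lemma}\label{lem:geometry}
Let $1\le i\le n$ and $\xi\in\{0,1\}^{i-1}$.
\begin{enumerate}[label=(\alph*)]
\item The function $\psi$ vanishes on every $Z_x$, and $\psi(y)\ge\dist(y,\bigcup_xZ_x)$ on $[0,1]$.
\item If $x_i=d$, then $e_{j_i}^d=0$ on $Z_x$. If $x_i\ne d$, then $8e_{j_i}^d\ge1$ within distance $2^{-J}$ of $Z_x$.
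\item If $x$ extends $\xi$, every point of $Z_x$ is within $2^{-\ell}\rho_i$ of $y_\xi$. The function $e_{w_i}^1$ vanishes within $\rho_i/6$ of $y_\xi$, and is at least $1/2$ on $\Gamma_\xi([0,1/4])$.
\item For fixed $i$, the intervals $\Gamma_\xi([0,1])$ lie in the band and have mutual distances at least $2^{\ell-2}\rho_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $Z_x$ we have $T^{j-1}(y)=S_{d_j}(T^j(y))$, so $e_j^{d_j}=0$ for $j\le J$. This proves the vanishing statements in (a) and (b).

Put $Y_J=[0,1]$. Let $Y_{j-1}=S_1(Y_j)$ for $j\in I$, and $Y_{j-1}=S_0(Y_j)\cup S_1(Y_j)$ otherwise. Then $Y_0=\bigcup_xZ_x$, and
\[
\dist(T^{j-1}(y),Y_{j-1})\le\tfrac12\dist(T^j(y),Y_j)+\mathbf 1_{j\in I}\,e_j^1(y).
\]
Iteration proves (a).

Each digit $d_{j_i}$ is followed by two ones, and $S_1^2([0,1])=[1/2,3/4]$. If $x_i\ne d$, then~\eqref{eq:e} gives $e_{j_i}^d=1-T^{j_i}\ge1/4$ on $Z_x$. The Lipschitz constant of this function is at most $2^{J-3}$, which proves (b).

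The $\ell$ digits in positions $w_i,\dots,j_i-1$ are ones. The interval $S_1^\ell([0,1])$ has length $2^{-\ell}$ and contains the fixed point $2/3$. Also $e_{w_i}^1(\Gamma_\xi(u))=(1-2u)_+$ for $0\le u\le1$. This proves (c).

The first two digits are ones, so $\Gamma_\xi([0,1])$ lies in the band. The digits of two distinct prefixes first differ in a position $j\le w_i-\ell$. Their intervals lie in the images of $[1/4,3/8]$ and $[5/8,3/4]$ under one affine map of slope $\pm2^{1-j}$. Since $2^{1-j}\ge2^\ell\rho_i$, this proves (d).
\end{proof}

\section{Construction of the family}\label{sec:construction}
Consider a quantified Boolean formula
\begin{equation}\label{eq:qbf}
\mathsf Q_1x_1\cdots\mathsf Q_nx_n\ \varphi(x_1,\dots,x_n),\qquad \mathsf Q_i\in\{\exists,\forall\},
\end{equation}
where $\varphi$ is a conjunction of clauses with at most three literals each. Deciding its truth is PSPACE-complete~\cite{SM}. Unused variables may be added to make $n$ large. For a prefix $\xi\in\{0,1\}^i$, let $t(\xi)\in\{0,1\}$ be the truth value that remains after the first $i$ variables are fixed to $\xi$. The truth value of~\eqref{eq:qbf} is $t(\varnothing)$.

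Start from $\HH_L$, with the parameters~\eqref{eq:scales}. Add $2n$ channels $p_i^d$, for $1\le i\le n$ and $d\in\{0,1\}$, together with their forms~\eqref{eq:anchor} with constant $R=4^n$. Put
\[
f_i^d=\frac{p_i^d}{s+1},\qquad \chi_i^d=8E_{j_i}^d,\qquad
\Psi=2^{J+3n}\sum_{j\in I}E_j^1,\qquad \eta=4^{-n}.
\]
The intended value of $f_i^d$ on $Z_x$ is $t(x_1,\dots,x_{i-1},d)$.

Define sets $\UU_0,\dots,\UU_n$ of affine expressions as follows. The set $\UU_n$ has one element for each clause: the sum of $\chi_i^0$ over its literals $x_i$ and of $\chi_i^1$ over its literals $\neg x_i$. For $1\le i\le n$, put
\[
\UU_{i-1}=\begin{cases}\{f_i^0+f_i^1\},&\mathsf Q_i=\exists,\\ \{f_i^0,\ f_i^1\},&\mathsf Q_i=\forall.\end{cases}
\]
The list $\HH$ is completed by the forms
\begin{align}
&4^nE_{w_i}^1\pm sf_i^d+\alpha &&(1\le i\le n,\ d=0,1),\label{eq:memory}\\
&U+\chi_i^d-f_i^d+\Psi+\eta &&(1\le i\le n,\ d=0,1,\ U\in\UU_i),\label{eq:logic}\\
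&U-1+\Psi+\eta &&(U\in\UU_0).\label{eq:root}
\end{align}
The forms~\eqref{eq:memory} will prevent $f_i^d$ from depending appreciably on $x_i,\dots,x_n$. The term $\Psi$ makes~\eqref{eq:logic} and~\eqref{eq:root} inactive away from the intervals $Z_x$.

The list is constructed in polynomial time, and its coefficients have $O(n^2)$ bits. At $s=\infty$, with all channels zero, we have $E_j^0=0$, $E_j^1=1$, and $\Psi>1$. Thus $\HH$ is admissible. We also record a size bound. At a point of the imaginary axis where every channel is $O(2^L)$, every form other than $\lambda^{\pm1}$ satisfies
\begin{equation}\label{eq:size}
|h|\le CJ2^{J+3n+L}\le4^L.
\end{equation}

\section{Positivity for a true formula}\label{sec:true}
The first lemma shows that~\eqref{eq:memory} permits arbitrary Boolean values at different prefixes.

\begin{lemma}\label{lem:interpolation}
Fix $i$ and values $a_\xi\in\{0,1\}$ for $\xi\in\{0,1\}^{i-1}$. There is a function $f$ with $(s+1)f\in\mathcal A$ and $\|(s+1)f\|_\infty\le C2^n$ such that
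\begin{align}
|\Ree(i\omega f(i\omega))|&\le Ce_{w_i}^1(y)&&(0\le\omega\le\infty),\label{eq:int1}\\
|f(i\omega)-a_\xi|&\le C2^{n-\ell}&&(|y-y_\xi|\le2^{1-\ell}\rho_i).\label{eq:int2}
\end{align}
\end{lemma}
\begin{proof}
Let $\beta_\xi(\omega)$ be the symmetric triangular function of height one on the $\omega$-interval corresponding to $\Gamma_\xi([0,1/4])$. Put
\[
f_\xi(s)=\frac2\pi\int_0^\infty\frac{\beta_\xi(\nu)}{s^2+\nu^2}\,d\nu
=\frac1\pi\int_0^\infty\frac{\beta_\xi(\nu)}{\nu}\Bigl(\frac1{\nu+is}+\frac1{\nu-is}\Bigr)d\nu.
\]
The Poisson formula gives $\Ree(i\omega f_\xi(i\omega))=\beta_\xi(\omega)$ for $\omega\ge0$.

The density $\beta_\xi(\nu)/\nu$ is bounded by $C$, has Lipschitz constant at most $C/\rho_i$, and has support of length at most $C\rho_i$. Its Cauchy transform is therefore continuous up to the real line from each side and is bounded by $C$. At distance $r$ from the support, it is bounded by $C\rho_i/r$. Since $f_\xi=O(s^{-2})$ at infinity, $(s+1)f_\xi$ belongs to $\mathcal A$, and its norm is at most $C$.

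Let $\omega_\xi$ correspond to $y_\xi$. The support of $\beta_\xi$ lies on one side of $\omega_\xi$, and its length and its distance from $\omega_\xi$ are comparable to $\rho_i$. Hence $f_\xi(i\omega_\xi)$ is real and has modulus at least $c$. Also $|f_\xi'(i\omega)|\le C/\rho_i$ for $|y-y_\xi|\le\rho_i/6$. Set
\[
f=\sum_\xi a_\xi\,\frac{f_\xi}{f_\xi(i\omega_\xi)}.
\]
The norm bound follows. The supports are disjoint and $e_{w_i}^1\ge1/2$ on them, which gives~\eqref{eq:int1}. In the range of~\eqref{eq:int2}, the term indexed by $\xi$ is $a_\xi+O(2^{-\ell})$. Each other term is $O(2^{-\ell})$ by Lemma~\ref{lem:geometry}(d).
\end{proof}

\begin{proposition}\label{prop:true}
If~\eqref{eq:qbf} is true, then $\HH$ has a solution for which every channel and every form has norm at most $1/\tau$.
\end{proposition}
\begin{proof}
Take $q_1,\dots,q_L$ from Lemma~\ref{lem:tent}(a), and take $f_i^d$ from Lemma~\ref{lem:interpolation} with $a_\xi=t(\xi,d)$. The forms in~\eqref{eq:anchor} that involve a channel have real part at least one. The forms~\eqref{eq:tent} and~\eqref{eq:memory} have real part at least $3\alpha/4$. The real parts of $\chi_i^d$ and $\Psi$ are nonnegative at all frequencies.

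Suppose first that $y$ has distance at least $2^{-J}$ from every $Z_x$. Lemma~\ref{lem:geometry}(a) gives $\Ree\Psi\ge8^n$. Since $|f_i^d|\le4^n$, the forms~\eqref{eq:logic} and~\eqref{eq:root} have real part at least one.

Otherwise, $y$ is within $2^{-J}$ of some $Z_x$. Since $2^{-J}\le2^{-\ell}\rho_i$, Lemma~\ref{lem:geometry}(c) and~\eqref{eq:int2} give
\[
f_i^d(i\omega)=t(x_1,\dots,x_{i-1},d)+O(16^{-n}).
\]
Consequently,
\[
\Ree U\ge t(x_1,\dots,x_i)-C16^{-n}\qquad(U\in\UU_i,\ 0\le i\le n).
\]
For $i=n$ this uses Lemma~\ref{lem:geometry}(b), by which a true literal contributes at least one. If $x_i=d$, it follows that $\Ree(U-f_i^d)\ge-C16^{-n}$. If $x_i\ne d$, the same lower bound holds for $\Ree(U+\chi_i^d-f_i^d)$, because $\Ree\chi_i^d\ge1$. Finally, $t(\varnothing)=1$. Thus~\eqref{eq:logic} and~\eqref{eq:root} have real part at least $\eta/2$.

Every form that involves a channel now has real part at least $3\alpha/4>\tau$. A sufficiently close approximation of the channels in $\RH$ is a solution. The norm bounds follow from~\eqref{eq:size}.
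\end{proof}

\section{Exclusion for a false formula}\label{sec:false}
A bounded analytic function that is almost real on a boundary interval is almost constant, in the mean, on much smaller intervals near its center. The estimate does not depend on the degree.

\begin{lemma}\label{lem:reflection}
Let $f$ be analytic near $\{|u|\le1,\ \Imm u\ge0\}$. Suppose that $|f|\le K$ on this half-disk and $|\Imm f|\le\sigma$ on $[-1,1]$. Let $r\le1/2$. The means of $f$ over any two subintervals of $[-r,r]$ of length at least $l$ differ by at most $C(Kr+\sigma/\sqrt l)$.
\end{lemma}
\begin{proof}
Add the Cauchy formulas for $f$ on the upper half-disk and for $\overline{f(\bar u)}$ on the lower half-disk. In the upper half-disk this gives
\[
f(u)=g(u)+\frac1\pi\int_{-1}^1\frac{\Imm f(\nu)}{\nu-u}\,d\nu,
\]
where $g$ is the Cauchy integral over the unit circle of a function bounded by $K$. Hence $|g'|\le4K$ for $|u|\le1/2$. The Hilbert transform is bounded on $L^2(\mathbb R)$, so the boundary values of the second term have $L^2$ norm at most $C\sigma$. Their mean over an interval of length at least $l$ has modulus at most $C\sigma/\sqrt l$.
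\end{proof}

\begin{proposition}\label{prop:false}
If~\eqref{eq:qbf} is false, then $\HH$ has no weak solution.
\end{proposition}
\begin{proof}
Suppose that a weak solution exists. By Lemma~\ref{lem:phase} and~\eqref{eq:size}, we have $|f_i^d|\le C4^n$ on $\Omega$, and every form has real part at least $-\alpha$ on the band. By~\eqref{eq:forced}, on the band,
\[
\Ree E_j^d=e_j^d(y)+O(J2^{-4J})\qquad(j\le J).
\]
The total weight of the $E_j^d$ in any of $\Psi$, $\chi_i^d$, and $4^nE_{w_i}^1$ is at most $J2^{J+3n}$. The resulting error in each of these expressions is therefore at most $2^{-2J}$. By Lemma~\ref{lem:geometry}(a) and (b), both $|\Ree\Psi|$ and $|\Ree\chi_i^{x_i}|$ are at most $2^{-2J}$ on $Z_x$.

Write $\langle h\rangle_x$ for the mean of $\Ree h(i\omega)$, with respect to $\omega$, over the frequencies corresponding to $Z_x$. The forms~\eqref{eq:logic} and~\eqref{eq:root} give
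\begin{equation}\label{eq:local}
\langle f_i^{x_i}\rangle_x\le\langle U\rangle_x+2\eta\quad(U\in\UU_i,\ i\ge1),\qquad
\langle U\rangle_x\ge1-2\eta\quad(U\in\UU_0).
\end{equation}

Fix $\xi\in\{0,1\}^{i-1}$. We have $\Ree(i\omega f)=-\omega\Imm f$. Thus~\eqref{eq:memory} and Lemma~\ref{lem:geometry}(c) give $|\Imm f_i^d|\le C2^{-2J}$ for $|y-y_\xi|\le\rho_i/6$. Apply Lemma~\ref{lem:reflection} in the coordinate $s=i\omega_\xi-ic\rho_iu$, where $c$ is small enough that the diameter lies in this interval. The half-disk then lies in $\Omega$. We may take
\[
K=C4^n,\qquad \sigma=C2^{-2J},\qquad r=C2^{-\ell},\qquad l=c2^{-J}.
\]
For any two extensions $x,x'$ of $\xi$, we obtain
\begin{equation}\label{eq:constant}
|\langle f_i^d\rangle_x-\langle f_i^d\rangle_{x'}|\le C8^{-n}\le\eta.
\end{equation}

Put $a_i=(7\cdot2^{n-i}-6)\eta$, so that $a_n=\eta$ and $a_{i-1}=2(a_i+3\eta)$. We prove the following by downward induction on $i$: if $\xi\in\{0,1\}^i$ and $t(\xi)=0$, then some $U\in\UU_i$ satisfies $\langle U\rangle_x\le a_i$ for every extension $x$ of $\xi$.

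For $i=n$, take a clause violated by $x=\xi$. Its expression is a sum of at most three terms $\chi_l^{x_l}$, so its mean is at most $3\cdot2^{-2J}\le\eta$.

Now let $\xi\in\{0,1\}^{i-1}$ satisfy $t(\xi)=0$. If $t(\xi,d)=0$, the induction hypothesis and~\eqref{eq:local} give $\langle f_i^d\rangle_x\le a_i+2\eta$ for the extensions of $(\xi,d)$. By~\eqref{eq:constant}, $\langle f_i^d\rangle_x\le a_i+3\eta$ for all extensions of $\xi$. If $\mathsf Q_i=\forall$, this holds for at least one $d$, and we take $U=f_i^d$. If $\mathsf Q_i=\exists$, it holds for both values of $d$, and we take $U=f_i^0+f_i^1$. The induction is complete.

Since $t(\varnothing)=0$, some $U\in\UU_0$ has mean at most $a_0<7\cdot2^{-n}$. This contradicts the second inequality in~\eqref{eq:local}.
\end{proof}

\section{Polynomial space and proofs of the complexity theorems}\label{sec:space}
For the upper bound we pass to $z=(1-s)/(1+s)$. For $w\in\mathbb C^k$, let $|w|$ be the largest modulus of an entry. On $|z|=1$, consider either of the functions
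\begin{equation}\label{eq:Phi}
\Phi(z,w)=\min_a\Ree\bigl(v_a(z)w\bigr),\qquad
\Phi(z,w)=-\max_i\|W_i(z)+U_i(z)wV_i(z)\|.
\end{equation}
In the second case $w$ is arranged as a matrix. Both functions are concave in $w$ and satisfy $\Phi(\bar z,\bar w)=\Phi(z,w)$.

For $|w|\le2$, let $\Lambda\ge1$ bound $|\Phi|$ and its Lipschitz constants in $z$ and $w$. One may take $\log\Lambda$ to be a fixed polynomial in the input length. Indeed, the squared modulus of a denominator is a polynomial $P(\cos\theta)$ that is positive on $[-1,1]$. Its minimum is an endpoint value or a nonzero root $u$ of the resultant of $P-u$ and $P'$. That resultant has coefficients of polynomial length, and Cauchy's root bound applies. It follows also that $\Phi$ can be evaluated to any number of digits in space polynomial in that number and the input length.

We use one smoothing inequality. Suppose that $|w(z)|\le2$ and $\Phi(z,w(z))\ge\vartheta$ almost everywhere on the circle. Let $\nu$ be a probability density on the circle with $\int\Ree\zeta\,d\nu(\zeta)=r$. Concavity and the Cauchy--Schwarz inequality give
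\begin{equation}\label{eq:smooth}
\Phi\Bigl(z,\int w(z\zeta)\,d\nu(\zeta)\Bigr)\ge\vartheta-\Lambda\int|1-\zeta|\,d\nu(\zeta)\ge\vartheta-\Lambda\sqrt{2-2r}.
\end{equation}
In particular, this applies to the Poisson kernel of radius $r$.

\begin{proposition}\label{prop:space}
For either function in~\eqref{eq:Phi}, the number
\[
\mu_\Phi=\sup\Bigl\{\min_{|z|=1}\Phi(z,F(z)):F\in\RH^k,\ \max_j\|F_j\|_\infty\le1\Bigr\}
\]
can be computed within $\varepsilon\in(0,1)$ in space polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}
\begin{proof}
For a rational threshold $\vartheta$, we give a nondeterministic polynomial-space test. It has an accepting run if $\mu_\Phi\ge\vartheta+\varepsilon$, and none if $\mu_\Phi\le\vartheta-\varepsilon$. Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Savitch} and bisection, with a smaller $\varepsilon$, then prove the assertion.

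Choose the least $B\ge1$ with $\Lambda\sqrt{2^{1-B}}\le\varepsilon/4$. Put $r=1-2^{-B}$ and $\kappa=c\varepsilon/(\Lambda B2^B)$, with $c$ sufficiently small. For $1\le j\le B$, divide the ring
\[
1-2^{1-j}\le|z|\le1-2^{-j}
\]
into $2^{j+4}$ equal sectors, starting at angle zero. These tiles cover $|z|\le r$, and their edges have total length at most $CB$. On a tile of ring $j$, let $z_0$ be the point of middle radius and middle angle, and put $u=(z-z_0)/(1-|z_0|)$. Since $1-|z_0|=\frac32\,2^{-j}$, we have $|u|\le1/2$ on the tile.

A \emph{label} is a vector of polynomials in $u$ of degree $O(\log(1/\kappa))$. Its complex coefficients have modulus at most two and $O(\log(1/\kappa))$ binary digits. We seek a label $p$ for each tile such that:
\begin{enumerate}[label=(\arabic*)]
\item the labels of adjacent tiles differ by at most $\kappa$ on their common edge;
\item on the outer circle, $|p(rz)|\le1+\kappa$ and $\Phi(z,p(rz))\ge\vartheta$ for $|z|=1$.
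\end{enumerate}
These conditions are tested on an exponentially fine net, one point at a time. We choose the net and the precision so that passing implies (1) and (2). We also require that the test passes whenever they hold with $\kappa/2$ and $\vartheta+\varepsilon/4$ in place of $\kappa$ and $\vartheta$. Polynomially many digits suffice for both requirements.

The machine rotates a radius through the $2^{B+4}$ smallest angular intervals. In each interval the radius crosses $B$ tiles, whose labels are kept in memory. On entering a new tile, the machine guesses its label, compares it with that of the preceding tile in the same ring, and discards the old label. Over the current angular interval it checks the edges between consecutive rings and the outer circle. It also keeps the first $B$ labels, to compare them with the last ones. Thus it stores $O(B)$ labels and some counters, and it checks all the conditions.

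Suppose that $\mu_\Phi\ge\vartheta+\varepsilon$. Choose $F$ with $|F|\le1$ and $\Phi(z,F(z))\ge\vartheta+3\varepsilon/4$. By~\eqref{eq:smooth}, $\Phi(z,F(rz))\ge\vartheta+\varepsilon/2$. On each tile, the Taylor coefficients of $F$ in $u$ have modulus at most one. Truncation and rounding give labels within $\kappa/4$ of $F$, and these are accepted.

Conversely, let $p$ be the piecewise polynomial given by accepted labels, and put $w(z)=p(rz)$ for $|z|=1$. For $m\ge1$,
\[
\widehat w(-m)=\frac1{2\pi ir}\oint_{|z|=r}p(z)(z/r)^{m-1}\,dz.
\]
By Cauchy's theorem on each tile, this integral is a sum of integrals of jumps across interior edges. Hence $|\widehat w(-m)|\le CB\kappa$. On the unit circle, the analytic function
\[
F(z)=\sum_{m\ge0}\widehat w(m)r^mz^m
\]
therefore differs from the Poisson mean of $w$ of radius $r$ by at most $CB2^B\kappa$. By~\eqref{eq:smooth},
\[
|F(z)|\le1+CB2^B\kappa,\qquad
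\Phi(z,F(z))\ge\vartheta-\varepsilon/4-C\Lambda B2^B\kappa.
\]
Replacing $F(z)$ by $\frac12(F(z)+\overline{F(\bar z)})$ preserves both bounds. Truncating the series and rescaling gives a real polynomial of norm at most one whose value exceeds $\vartheta-\varepsilon$, by the choice of $c$. Thus $\mu_\Phi>\vartheta-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:space} gives the upper bound. For hardness, take the rows~\eqref{eq:rows} of $\HH$. If~\eqref{eq:qbf} is false, Lemma~\ref{lem:transfer} and Proposition~\ref{prop:false} give $\mu=0$. If it is true, the filter~\eqref{eq:filter} obtained from Proposition~\ref{prop:true} has entries of norm at most $\tau^{-3}$. Hence $\mu\ge\tau^4$.

It remains to bound the coefficients. Multiply the rows by a common positive integer that makes their numerators integral. Expand them in binary as $v_a=\sum_{l=0}^B2^lv_{a,l}$, where the numerators of $v_{a,l}$ have coefficients in $\{0,\pm1\}$ and $B$ is polynomially bounded. Introduce channels $G_{a,1},\dots,G_{a,B}$, put $G_{a,0}=G_{a,B+1}=0$, and replace $v_aF$ by the expressions
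\begin{equation}\label{eq:binary}
v_{a,l}F+2G_{a,l+1}-G_{a,l}\qquad(0\le l\le B).
\end{equation}
Over the denominator $(s+1)^4$, all coefficients now have modulus at most $12$. The sum of the expressions with weights $2^l$ is $v_aF$, so infeasibility is preserved.

In the feasible case, choose $G_{a,B},\dots,G_{a,1}$ successively so that the expressions with $l\ge1$ equal $v_aF/(2^{B+1}-1)$. The expression with $l=0$ then has the same value. The new channels have norms at most exponential in a fixed polynomial of the input length. The new margin is therefore at least $2^{-P}$, where $P$ is a fixed polynomial of that length, and we take $\varepsilon=2^{-P}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Part (i) follows from Lemma~\ref{lem:transfer} and Propositions~\ref{prop:true} and~\ref{prop:false}. For the other parts, collect the $M$ forms of $\HH$ in a column $h=b+Aq$, where $q$ now comprises all $k$ channels.

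For (ii), use the data $b/\tau$ and $A/\tau$. A solution of $\HH$ makes $1+\delta^{\mathsf T}h/\tau$ SPR for every $\delta\ge0$. Conversely, suppose that $q$ tolerates $[0,1]^M$. For $\Ree s\ge0$, the compact convex set $\{1+\delta^{\mathsf T}h(s)/\tau:\delta\in[0,1]^M\}$ omits zero. Some unimodular $\zeta$ thus satisfies $\Ree\bigl(\zeta(1+h_a(s)/\tau)\bigr)>0$ for every $a$. Hence $q$ is a weak solution, and the formula is true.

For (iii), let $Q$ be square of size $M+k$, and let $\mathbf 1$ denote a column of ones. Put $R=\tau^{-3}$, $\varepsilon=\tau^5$, and $\Sigma=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^{M+k})$. The three transfer matrices are
\begin{equation}\label{eq:three}
\Sigma Q\Sigma^{-1},\qquad \Sigma^{-1}Q\Sigma,\qquad
\varepsilon^{-1}\bigl([\,I_M\ \ A\,]\,Q\mathbf 1-\mathbf 1+b/R\bigr).
\end{equation}
If the formula is true, the solution of Proposition~\ref{prop:true} satisfies
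\[
|1-h_a/R|^2\le1-2\tau^4+\tau^4<1.
\]
Take $Q=\operatorname{diag}(\mathbf 1-h/R,\ q/R)$. The first two matrices in~\eqref{eq:three} have norm at most one, and the third is zero.

Conversely, suppose that $\gamma(Q)\le1+\varepsilon$. The first two bounds give $|Q_{jl}|\le(1+\varepsilon)\varepsilon^{|j-l|}$ on the closed right half-plane. Every entry of $p=Q\mathbf 1$ therefore has modulus at most $1+4\varepsilon$. Put $q_j=Rp_{M+j}$. The third bound gives $|p_a-1+h_a/R|\le2\varepsilon$, so $\Ree h_a\ge-6R\varepsilon\ge-\tau$. Thus $q$ is a weak solution with $\zeta=1$, and the formula is true. Membership of (iii) in PSPACE follows from Proposition~\ref{prop:space}.
\end{proof}

\section{An example of exponential order}\label{sec:example}
The list $\HH_L$ alone, without the logical forms, already requires a very large controller.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Take the rows and plants~\eqref{eq:rows} of $\HH_L$ with $L=k$. Their coefficients have $O(k)$ bits. Lemmas~\ref{lem:tent}(a) and~\ref{lem:transfer} give a common SPR filter and a stabilizing controller.

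Any such filter or controller of order $m$ gives a weak solution with entries of degree at most $m$. Put $j=k-\lceil2\log_2k\rceil$. By~\eqref{eq:forced}, on the band,
\[
|\Ree q_j(i\omega)-T^j(y)|\le C/k<1/2.
\]
The function $T^j$ alternates between zero and one at consecutive multiples of $2^{-j}$. Hence $\Ree q_j(i\omega)-1/2$ changes sign at least $2^{j-2}$ times on the band. Its numerator is a polynomial of degree at most $m$ in $\omega^2$, and its denominator is positive. Therefore $m\ge2^{j-2}\ge2^k/(8k^2)$.
\end{proof}

Under the margin promise, single-exponential order is also sufficient. Suppose that $\mu\ge\varepsilon$, and apply~\eqref{eq:smooth} to a nearly optimal filter and the Fej\'er kernel of degree $m$. For this kernel $r=1-1/(m+1)$, so we obtain a common SPR filter of order at most $\lceil8\Lambda^2/\varepsilon^2\rceil$.

\section{Scope and conclusion}\label{sec:conclusion}
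Multichannel robust SPR synthesis with a promised binary margin is PSPACE-complete, although its constraints are linear in the filter. The obstruction is not tied to a particular basis or numerical method. For example, suppose that a polynomial-time procedure converted each instance into a finite linear matrix inequality that is feasible exactly when a filter exists. Then every problem in PSPACE would reduce in polynomial time to semidefinite feasibility. The same applies to the three problems of Theorem~\ref{thm:control}.

The lower bounds use a growing number of channels and exponentially small normalized margins. They give no hardness result for a fixed number of channels, for polynomially bounded $\Lambda/\varepsilon$, or for two $H^\infty$ constraints. Without the margin promise, we have proved hardness of the question $\mu>0$, but not its decidability.

\end{document}
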